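# Sharp Constants in the Worst-Case Convergence Time for Quantized Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two gossip algorithms on a fixed connected network of $N$ nodes with asynchronous clocks: the quantized consensus algorithm of Kashyap et al., which moves one unit per exchange, and the binary voting algorithm of Bénézit et al. The best known bound on the expected number of clock ticks over all networks is $O(N^3\log N)$, due to Shang et al. We prove that for quantized consensus with a fixed initial range $K\ge2$, the worst case is $N^3\ln N/\pi^2+O(N^3)$, and that the line graph attains it. For arbitrary $K$ we prove the upper bound $N^3(\ln N/\pi^2+K/16+O(K^{14/15}))$, in which neither $1/\pi^2$ nor $1/16$ can be lowered. For binary voting with margin $\Delta\ge1$ we prove the upper bound $(N^3/\pi^2)(\ln(N/\Delta)+4\ln N/\Delta)+O(N^3)$. When all nodes vote and $\Delta\ge\ln N$, the line graph matches it up to $O(N^3)$.

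## I. Introduction

In quantized consensus, nodes that can store and send only integers must agree, up to rounding, on the average of their values. Two basic algorithms of this kind are the integer averaging rule of Kashyap, Başar and Srikant [1] and the four-state voting rule of Bénézit, Thiran and Vetterli [2]. We consider both in the gossip model of [3], where a node wakes at random and contacts a random neighbor, and we ask how slow they can be on a network of given size.

Zhu and Martínez [4] gave an $O(N^5)$ bound for quantized consensus. Shang, Cuff, Hui and Kulkarni [5], [6] lowered it to $O(N^3\log N)$ clock ticks, with the initial range treated as a constant, and obtained the same order for binary voting. They bound the time for two random walkers to meet and take a union bound over pairs. Their simulations suggest that the order is tight on the line graph. Etesami and Başar [7] treated uniformly chosen edges and obtained $O(NmD\log N)$ for $m$ edges and diameter $D$. Başar, Etesami and Olshevsky [8] treated Metropolis rates. On static networks they obtained a bound of the same order as [5] for each unit decrease of the range. For binary voting, Draief and Vojnović [9] and Rybicki et al. [10] gave spectral bounds that depend on the graph and the margin. Berenbrink et al. [11] showed that pairwise averaging with rounding reaches range 3 within the spectral bound for divisible loads, which stops short of consensus. To our knowledge, $O(N^3\log N)$ has remained the best bound over all networks in the model of [5], and the leading constant was not known.

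In this paper we find that constant for quantized consensus. The first step is to show that the gossip Laplacian, with edge weights $1/d_u+1/d_v$, has spectral gap at least $(1-o(1))\pi^2/N^2$ on every connected graph. For unit weights this is Fiedler's bound [12], but gossip weights can be of order $1/N$. For regular graphs the sharp gap is the subject of the Aldous–Fill conjecture, recently proved in [13] and [14]. Here the degrees are arbitrary. The second step is to show that the nonlinear integer process decays at this spectral rate until almost no errors remain. This replaces the union bound over pairs, which loses the constant.

Our contributions are the following.

- For a fixed initial range $K\ge2$, we determine the worst-case expected time of quantized consensus up to an additive $O(N^3)$.
- We give the optimal coefficient $1/16$ of the range. This determines the worst case asymptotically both when $2\le K=o(\ln N)$ and when $K/\ln N\to\infty$.
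- For binary voting we give a bound in terms of the margin $\Delta$. When all nodes vote, it is sharp up to $O(N^3)$ for $\Delta\ge\ln N$. It removes the logarithm on every network when $\Delta$ is proportional to $N$. For bounded margins we determine the leading constant only within a factor $1+4/\Delta$.

Section II describes the algorithms. Section III states the results and proves the upper bounds. Section IV proves lower bounds on the line graph and the double star, and Section V concludes.

## II. Problem Statement

The network is a fixed, simple, connected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N\ge2$ nodes. Node $u$ has neighbor set $\mathcal N_u$ and degree $d_u$. Every node has an independent Poisson clock of rate 1. When its clock ticks, the node picks a uniformly random neighbor, and the edge between them is *activated*. As in [5], the convergence time $T$ is the total number of ticks until convergence.

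### A. Binary Voting Consensus

Each node holds an opinion, which is positive or negative and either strong or weak. Voters start with strong opinions, and nodes without a vote start with arbitrary weak ones. The two ends of an activated edge exchange their opinions, with two modifications:

1. Two strong opinions of opposite signs both become weak and keep their signs.
2. A weak opinion exchanged with a strong one takes the sign of the strong one.

The *margin* $\Delta$ is the number of strong positive opinions minus the number of strong negative ones. It is conserved, and we assume $\Delta\ge1$.

**Definition 1.** Binary voting has converged when all opinions have the same sign.

### B. Quantized Consensus

Node $u$ holds an integer $Q_u$. If the ends of an activated edge hold different values, the larger passes one unit to the smaller. The mean $\bar Q$ is conserved, the maximum never increases, and the minimum never decreases. The *range* is $\max_uQ_u-\min_uQ_u$.

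**Definition 2.** Quantized consensus has converged when every value lies in $\{\lfloor\bar Q\rfloor,\lfloor\bar Q\rfloor+1\}$. Equivalently, the range is at most 1.

## III. Convergence Time Analysis

Throughout, $C$ denotes an absolute constant that may change from line to line. We do not optimize it, and the values given by the proofs are very large.

**Theorem 1.** *On every connected network of $N$ nodes, binary voting with margin $\Delta\ge1$ satisfies*
$$\mathbb E T\le\frac{N^3}{\pi^2}\Big(\ln\frac N\Delta+\frac{4\ln N}{\Delta}\Big)+CN^3 .$$

**Theorem 2.** *On every connected network of $N$ nodes, quantized consensus with initial range at most $K$, where $K\ge2$, satisfies*
$$\mathbb E T\le N^3\Big(\frac{\ln N}{\pi^2}+\frac K{16}+CK^{14/15}\Big).$$

**Theorem 3.** *For every $N\ge2$ there are initial states with the following properties.*

*(a) On the line graph, binary voting with any given margin $1\le\Delta\le N$, $N-\Delta$ even, and with all nodes voting, has $\mathbb ET\ge(N^3/\pi^2)\ln(N/\Delta)-CN^3$.*

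*(b) On the line graph, quantized consensus with range 2 has $\mathbb ET\ge N^3\ln N/\pi^2-CN^3$.*

*(c) On the double star, quantized consensus with any given range $K$ has $\mathbb ET\ge K(N^3-2N)/16-N^3/4$.*

Theorems 2 and 3 together give the following.

**Corollary 1.** *Let $T^*(N,K)$ be the largest value of $\mathbb ET$ for quantized consensus over connected networks of $N$ nodes and initial states of range at most $K$. As $N\to\infty$,*
$$T^*(N,K)=\begin{cases}N^3\ln N/\pi^2+O(N^3)&\text{for fixed }K\ge2,\\ (1+o(1))\,N^3\ln N/\pi^2&\text{for }2\le K=o(\ln N),\\ (1+o(1))\,KN^3/16&\text{for }K/\ln N\to\infty.\end{cases}$$

Sections III-A to III-C develop the tools. Theorems 1 and 2 are proved in Sections III-D and III-E.

### A. Definition and Notation

In the proofs, *time* means continuous time. The sequence of activated edges is independent of the tick times, so $\mathbb ET$ is $N$ times the expected time to convergence. Edges are activated by independent Poisson processes with rates
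$$c_{uv}=\frac1{d_u}+\frac1{d_v},$$
and we put $c_{uv}=0$ for non-edges. Note that $\sum_ec_e=N$ and $\sum_vc_{uv}\ge1$.

For an edge $e=\{u,v\}$ with a fixed orientation, let $\chi_e=\mathbf 1_u-\mathbf 1_v$ and $\nabla_ef=f_u-f_v$. The Laplacian $L=\sum_ec_e\chi_e\chi_e^{\mathsf T}$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and orthonormal eigenvectors $\phi_k$. Its quadratic form is
$$\mathcal D(f)=\sum_ec_e(\nabla_ef)^2=\sum_u\sigma_u^2,\qquad \sigma_u^2=\frac1{d_u}\sum_{v\in\mathcal N_u}(f_u-f_v)^2 .$$
The effective resistance is
$$R(x,y)=\max_f\frac{(f_x-f_y)^2}{\mathcal D(f)}=\sum_{k\ge2}\frac{(\phi_k(x)-\phi_k(y))^2}{\lambda_k}.$$
In particular, $R(x,y)\le2R(x,z)+2R(y,z)$.

**Definition 3 (Tokens).** Place one token at each node. When an edge is activated, the tokens at its ends change places, and we say that they *meet*. The value of a token is the current value of the node it occupies.

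Each token performs a random walk with kernel $P_t=e^{-tL}=(p_t(x,y))$. This is the biased walk of [5] in continuous time. If $A_t$ is the set of nodes occupied by a fixed set of tokens with deterministic initial positions, then $A_t$ is a symmetric exclusion process. Liggett's correlation inequality [15, Ch. VIII, Theorem 1.1 and Proposition 1.7] states that for every $B\subseteq\mathcal V$,
$$\Pr(B\subseteq A_t)\le\prod_{x\in B}\Pr(x\in A_t).\tag{1}$$

We set
$$\lambda=\frac{\pi^2}{N^2(1+400N^{-1/5})},\qquad\mu=\frac\lambda4 .$$
Both are of order $N^{-2}$. For $0\le y\le5\ln N$,
$$y/\lambda\le N^2y/\pi^2+CN^2.\tag{2}$$
We also use that a nonnegative random variable with tail at most $e^{a-bt}$, where $a\ge0$ and $b>0$, has mean at most $(a+1)/b$.

### B. Spectral Gap and Meetings on the Weighted Graph

The first lemma combines the degree count along a shortest path, used in [5], with Nash's method for heat kernels [16].

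**Lemma 1.** *(a) The edges leaving any nonempty proper subset of $\mathcal V$ have total rate at least $4/N$.*

*(b) For all $x,y$ and $t>0$, we have $p_t(x,y)\le4\max(N^{-1},t^{-1/2})$.*

*Proof.* If $u\in S$ has $k\ge1$ neighbors outside $S$, then
$$\frac k{d_u}\ge\frac k{k+|S|-1}\ge\frac1{|S|}.\tag{3}$$
Applying this on both sides of a cut gives total rate at least $1/|S|+1/(N-|S|)\ge4/N$. This is (a).

Let $f\ge0$ have support $S\ne\mathcal V$. Let $u_1,\dots,u_{m+1}$ be a shortest path from a maximizer of $f$ to $\mathcal V\setminus S$. For $i<m$, all neighbors of $u_i$ lie in $S$. No node is adjacent to more than three path nodes, so $\sum_{i<m}d_{u_i}\le3|S|$. We have $|f_{u_i}-f_{u_{i+1}}|\le\sigma_{u_i}\sqrt{d_{u_i}}$, and (3) gives $f_{u_m}\le\sigma_{u_m}\sqrt{|S|}$. By Cauchy–Schwarz, $\max f^2\le4|S|\mathcal D(f)$.

Suppose that $M=\max_{x,y}p_t(x,y)$ exceeds $2/N$ and is attained in row $x$. The function $(p_t(x,\cdot)-M/2)^+$ has support of size at most $2/M<N$. Hence
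$$\frac{M^2}4\le\frac8M\mathcal D(p_t(x,\cdot))=\frac8M\sum_k\lambda_ke^{-2\lambda_kt}\phi_k(x)^2\le\frac{8\,p_t(x,x)}{Met}\le\frac8{et},$$
which proves (b). ∎

Counting a node three times is too wasteful for a sharp constant. The next lemma avoids this by splitting a unit flow between two paths.

**Lemma 2.** *Any two distinct nodes are joined by two shortest paths, possibly equal, with the following property. Let $w_e$ be half the number of these paths that contain $e$, and let $q_u=\frac14\sum_{e\ni u}w_e^2$. Then*
$$\sum_{u\in\mathcal N_z}q_u\le1\quad\text{for every }z\in\mathcal V.\tag{4}$$
*Consequently, $R(x,y)\le N$ for all $x,y$.*

*Proof.* Choose shortest paths $\gamma,\gamma'$ from $x$ to $y$ with as few common nodes as possible, and index their nodes by distance from $x$. If $z$ is at distance $j$ from $x$, its neighbors on the paths have indices in $\{j-1,j,j+1\}$. Since $w_e^2\le w_e$, the weight $q_u$ is at most one quarter of the number of paths through $u$. So (4) holds unless $z$ is adjacent to three nodes of one path, say $\gamma_{j-1},\gamma_j,\gamma_{j+1}$.

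In that case $\gamma_j\ne\gamma'_j$, since otherwise replacing $\gamma_j$ by $z$ in $\gamma$ would remove a common node. The four path edges at $\gamma_j$ and $\gamma'_j$ are therefore distinct and have $w_e=1/2$. They contribute at most $4\cdot2\cdot\frac1{16}=\frac12$ to the sum in (4). The edges between indices $j-2$ and $j-1$ contribute at most $\frac14$, and so do those between $j+1$ and $j+2$. This proves (4).

Finally, $|f_x-f_y|\le\sum_ew_e|\nabla_ef|$ and $1/c_{uv}\le(d_u+d_v)/4$. By Cauchy–Schwarz and (4),
$$R(x,y)\le\sum_e\frac{w_e^2}{c_e}\le\sum_ud_uq_u\le N.\qquad∎$$

**Lemma 3.** *Every connected network has $\lambda_2\ge\lambda$. Moreover, $\mathcal D(f)\ge\mu\|f\|_2^2$ whenever $f$ vanishes at some node.*

The proof adapts a classical argument for Wirtinger's inequality, in which one integrates $F'^2+\omega^2(A^2-F^2)\ge2\omega|F'|\sqrt{A^2-F^2}$ and recognizes the area of a half disk. Large jumps of the eigenvector across single edges need separate treatment.

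*Proof.* Put $h=N^{-1/5}$ and $\omega=\pi/N$. Let $f$ be an eigenvector for $\lambda_2$ with $\max f-\min f=1$. It has mean zero, so $\|f\|_2^2\le N/4$. Lemma 2 gives $\mathcal D(f)\ge1/N$. Thus $\lambda_2\ge4/N^2$, which suffices if $h\ge1/7$.

We may therefore assume $h<1/7$ and $\lambda_2\le\omega^2$. Then $\sigma_u^2\le\mathcal D(f)<3/N=3h^5$ for every $u$. Call a neighbor $x$ of $u$ *close* if $|f_x-f_u|\le h^2$. By Markov's inequality, $u$ has at least $(1-3h)d_u$ close neighbors.

*Step 1: covering the large jumps.* Let $m_u=\max_{v\in\mathcal N_u}|f_u-f_v|$. Go through the nodes with $m_u\ge h$ in order of decreasing $m_u$. *Select* such a node if its value differs by more than $2h^2$ from the values of all nodes selected before it. For a selected $u$, let $I_u$ be the closed interval with center $f_u$ and length $m_u+4h^2\le(1+4h)m_u$. Let $Y$ be the union of these intervals.

Call $v$ *free* if $|f_v-f_u|>2h^2$ for all selected $u$. A free node has $m_v<h$. If $v$ is not free, then some selected $u$ has $|f_v-f_u|\le2h^2$ and $m_u\ge m_v$. Hence
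$$[f_v-m_v/2,\ f_v+m_v/2]\subseteq Y\quad\text{when }v\text{ is not free}.\tag{5}$$

The set $J=Y\cup[\min f,\max f]$ is an interval of length at most 4. Add a constant to $f$, shifting all the intervals with it, so that $J=[-A,A]$ with $A\le2$. Define
$$b(y)=\sqrt{A^2-y^2},\qquad\beta_x=A^2-f_x^2+4h,\qquad B_u=\sum_{x\text{ close neighbor of }u}\beta_x .$$
If $y\in J$ and $|y-f_x|\le h$, then $b(y)^2\le\beta_x$. Let $b_u$ be the maximum of $b$ on $J\cap[f_u-h/2,f_u+h/2]$. Since $h/2+h^2\le h$,
$$d_ub_u^2\le B_u/(1-3h).\tag{6}$$

*Step 2: the area above $Y$.* Put $\kappa=(1+4h)/(1-3h)$. For a selected $u$, concavity of $b$, the bound $m_u^2\le d_u\sigma_u^2$ and (6) give
$$2\omega\int_{I_u}b\le2\omega(1+4h)m_ub_u\le(1+4h)\Big(\frac{m_u^2}{d_u}+\omega^2d_ub_u^2\Big)\le\kappa(\sigma_u^2+\omega^2B_u).\tag{7}$$

*Step 3: the remaining area.* Take the two paths of Lemma 2 from a minimizer of $f$ to a maximizer. Along each path, the value intervals of the edges cover $[\min f,\max f]$. Cut each such interval at its midpoint and assign each half to the corresponding endpoint. By (5), the halves assigned to free nodes cover $J\setminus Y$. Averaging over the two paths gives
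$$\begin{aligned}2\omega\int_{J\setminus Y}b&\le\sum_{v\text{ free}}\sum_{e\ni v}\omega w_e|\nabla_ef|\,b_v\le\sum_{v\text{ free}}\sum_{e\ni v}\Big(\frac{(\nabla_ef)^2}{d_v}+\frac{\omega^2w_e^2d_vb_v^2}4\Big)\\&\le\kappa\sum_{v\text{ free}}(\sigma_v^2+\omega^2q_vB_v).\end{aligned}\tag{8}$$

*Step 4: adding up.* Sum (7) over the selected nodes and add (8). Selected nodes are not free, so each $\sigma_u^2$ appears at most once. A close neighbor of a selected node is not a close neighbor of any other selected node or of any free node. Together with (4), this shows that each $\beta_x$ has total coefficient at most $\kappa\omega^2$. Since $2\omega\int_Jb=\omega\pi A^2=\omega^2NA^2$, we obtain
$$\kappa^{-1}\omega^2NA^2\le\mathcal D(f)+\omega^2\big(NA^2-\|f\|_2^2+4hN\big).$$
Using $\kappa^{-1}\ge1-7h$, $A\le2$ and $\mathcal D(f)\ge1/N$,
$$\omega^2\|f\|_2^2\le\mathcal D(f)+32\pi^2h/N\le(1+400h)\mathcal D(f).$$
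Adding a constant to a vector of mean zero does not decrease its norm or change $\mathcal D$. Hence $\lambda_2\ge\lambda$.

For the second claim, let $f_y=0$. Glue two copies of $\mathcal G$ at $y$, and put $f$ on one copy and $-f$ on the other. This function has mean zero and squared norm $2\|f\|_2^2$. Its energy is at most $2\mathcal D(f)$, because doubling $d_y$ only lowers rates. The first claim, applied to this network of $2N-1$ nodes, finishes the proof. ∎

Draief and Vojnović [9] control the survival of opinions by eigenvalues of a killed walk. We need a many-token version, in which the rate grows linearly with the number of tokens to be avoided.

**Lemma 4.** *Fix a token $i$ and a set $S$ of $s\ge1$ other tokens, in any initial positions. Let $Z=N\binom{N-1}s$. The probability that $i$ meets no token of $S$ during $[0,t]$ is at most*
$$\min\big(\sqrt Z,\ e^{Cs}\big)\,e^{-\mu st}.$$

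*Proof.* Record the position $y$ of $i$ and the set $B$ of positions of $S$. Kill the process when $i$ meets a token of $S$. There are $Z$ states, and the survival probability is $e^{-tH}\mathbf 1$ for a symmetric matrix $H=H_1+H_2$. Here $H_1$ is the Laplacian of the moves of $i$ that do not kill, so it is positive semidefinite. The matrix $H_2$ acts, for each fixed $y$, by
$$(H_2F)(B)=\sum_{x\in B}\Big[c_{xy}F(B)+\sum_{z\notin B\cup\{y\}}c_{xz}\big(F(B)-F(B-x+z)\big)\Big].$$

Let $L_y$ be $L$ with row and column $y$ deleted. By Lemma 3, and the Perron–Frobenius theorem on each component of $\mathcal G-y$, there is a positive vector $\psi$ with $L_y\psi\ge\mu\psi$. For $F(B)=\prod_{x\in B}\psi_x$,
$$\frac{(H_2F)(B)}{F(B)}=\sum_{x\in B}\frac{(L_y\psi)_x}{\psi_x}+\sum_{\{x,z\}\subseteq B}c_{xz}\Big(\frac{\psi_z}{\psi_x}+\frac{\psi_x}{\psi_z}-2\Big)\ge\mu s .$$
The off-diagonal entries of $H_2$ are nonpositive, so its smallest eigenvalue has a nonnegative eigenvector. Pairing that eigenvector with $F$ shows that the eigenvalue is at least $\mu s$. The same bound then holds for $H$. Therefore $\|e^{-tH}\mathbf 1\|_2\le\sqrt Ze^{-\mu st}$, which is the first estimate.

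By (1) and Lemma 1(b), each state has probability at most $(4(s+1)/N)^{s+1}$ at time $N^2$. Also,
$$Z=(s+1)\binom N{s+1}\le(s+1)\Big(\frac{eN}{s+1}\Big)^{s+1}.$$
For $t\ge N^2$, the survival probability is thus at most
$$\Big(\frac{4(s+1)}N\Big)^{s+1}\big\langle\mathbf 1,e^{-(t-N^2)H}\mathbf 1\big\rangle\le(s+1)(4e)^{s+1}e^{-\mu s(t-N^2)}\le e^{Cs-\mu st}.$$
For $t<N^2$ the second estimate is trivial, since $\mu N^2\le C$. ∎

**Corollary 2.** *Let $j$ be an integer with $1\le j\le3N/4$. With probability at least $1/2$, every token meets at least $j$ distinct tokens within time $CNj\ln(eN/j)$.*

*Proof.* Otherwise some token avoids a set of $s=N-j\ge N/4$ others. There are $Z=j\binom Nj\le(eN/j)^{2j}$ choices of the token and the set. By Lemma 4, the failure probability at time $t$ is at most $Z^{3/2}e^{-\mu Nt/4}$. ∎

### C. Annihilation of Opposite Values

Both algorithms contain the following *annihilation process*. Tokens carry values in $\{-1,0,1\}$. When a $+1$ meets a $-1$, both become 0, and otherwise tokens keep their values. Let $\eta_t$ be the vector of node values, with sum $\Delta\ge0$. Let $n(t)=\|\eta_t\|_1$, which is nonincreasing.

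If $j\ge1$ negative tokens remain at time $t$, then some negative token has avoided $\Delta+j$ positive tokens. There are at most $n(0)2^{n(0)}$ choices of these tokens, so Lemma 4 gives
$$\Pr(\text{at least }j\text{ negative tokens remain at time }t)\le e^{2n(0)+(\Delta+j)(C-\mu t)}.\tag{9}$$

This estimate will handle the beginning and the end of the process. In between, we follow a picture familiar from two-type annihilation on lattices [17]: the signed density diffuses, and opposite values that are locally mixed cancel quickly.

Put $\tau=N^2/100$, $\varepsilon=10^{-8}$ and $r=\varepsilon^4N^2$. Let $\mathcal F_k$ be the history up to time $k\tau$, and define
$$n_k=n(k\tau),\qquad a_k=\sqrt N\,\big\|P_r(\eta_{k\tau}-\tfrac\Delta N\mathbf 1)\big\|_2\le N .$$

**Lemma 5.** *For each $k\ge1$ there are nonnegative random variables $\xi_k,\zeta_k$ such that*
$$\mathbb E[n_{k+1}\mid\mathcal F_k]\le\tfrac12(n_k+a_k+\Delta)+\xi_k,\qquad\mathbb E[\xi_k\mid\mathcal F_{k-1}]\le10^{-4}n_{k-1},\tag{10}$$
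$$a_{k+1}\le e^{-\lambda\tau}a_k+\zeta_k,\qquad\mathbb E[\zeta_k^2\mid\mathcal F_{k-1}]\le C\big(n_{k-1}+n_{k-1}^3/N\big).\tag{11}$$

*Proof.* Let $\rho=40n_{k-1}/N$. Zero tokens stay zero. Hence, given $\mathcal F_{k-1}$, at any time $t\ge k\tau$ a given node is nonzero with probability at most $\rho$, by Lemma 1(b). By (1), two given nodes are both nonzero with probability at most $\rho^2$.

*Proof of (10).* Let $u(y,x)$ be the probability that tokens started at $y$ and $x$ do not meet within time $\tau$, and put $u(y,y)=0$. Let $U_y=\mathcal D(u(y,\cdot))$. With the matrices of Lemma 4 for $s=1$, we have $u=e^{-\tau H}\mathbf 1$, so
$$\sum_yU_y=\langle u,H_2u\rangle\le\langle u,Hu\rangle\le\frac{N^2}{2e\tau}<20 .$$
For every node $z$,
$$u(y,x)\le\sqrt{U_yR(x,y)}\le\varepsilon NU_y+\frac{R(x,z)+R(y,z)}{2\varepsilon N}.\tag{12}$$
Define
$$g(x)=\varepsilon NU_x+\frac1{2\varepsilon N}\sum_zp_r(x,z)R(x,z),\qquad\xi_k=\sum_xg(x)|\eta_{k\tau}(x)| .$$
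By Lemma 1(b),
$$\sum_{x,z}p_r(x,z)R(x,z)=2\sum_{i\ge2}\frac{1-e^{-\lambda_ir}}{\lambda_i}\le2\int_0^r\operatorname{tr}P_s\,ds\le16\varepsilon^2N^2 .$$
Thus $\sum_xg(x)\le28\varepsilon N$, and $\mathbb E[\xi_k\mid\mathcal F_{k-1}]\le28\varepsilon N\rho\le10^{-4}n_{k-1}$.

We may assume $n_k>0$. Let $A$ and $B$ be the sets of positive and negative nodes at time $k\tau$, and put $f^A=P_r\mathbf 1_A$ and $f^B=P_r\mathbf 1_B$. We match $A$ to $B$ fractionally, using the weights
$$m(x,z,y)=\frac{p_r(x,z)p_r(y,z)}{\max(f^A_z,f^B_z)},\qquad x\in A,\ z\in\mathcal V,\ y\in B .$$
Summing over $y$ gives at most $p_r(x,z)$, and summing over $x$ gives at most $p_r(y,z)$. So each token carries total weight at most 1. The sum of all weights is
$$\sum_z\min(f^A_z,f^B_z)=\tfrac12\big(n_k-\|P_r\eta_{k\tau}\|_1\big)\ge\tfrac12(n_k-a_k-\Delta).$$

If the tokens at $x\in A$ and $y\in B$ meet during the next period of length $\tau$, at least one of them is zero at its end. Hence $n_k-n_{k+1}$ is at least the total weight of the pairs that meet. By (12), the conditional expected weight of the pairs that do not meet is at most $\xi_k$. This proves (10).

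*Proof of (11).* An activation of $e$ changes $\eta$ by $-(\nabla_e\eta)\chi_e$, plus a term $\pm\chi_e$ if it is an annihilation. The first part has compensator $-L\eta\,dt$. Applying this decomposition to $s\mapsto P_{r+\tau-s}\eta_{k\tau+s}$ on $[0,\tau]$ gives
$$P_r\eta_{(k+1)\tau}=P_{r+\tau}\eta_{k\tau}+M+W .$$
Here $M$ is the compensated sum of the jumps $-(\nabla_e\eta)P_{r+\tau-s}\chi_e$, and $W$ is the sum of the vectors $\pm P_{r+\tau-s}\chi_e$ over the annihilations. By Lemma 3, the first part of (11) holds with $\zeta_k=\sqrt N(\|M\|_2+\|W\|_2)$.

By Lemma 1(b),
$$\Gamma:=\int_0^\tau\sum_ec_e\|P_{r+s}\chi_e\|_2^2\,ds=\int_0^\tau\operatorname{tr}(LP_{2r+2s})\,ds\le\tfrac12\operatorname{tr}P_{2r}\le C .$$
The conditional mean of $(\nabla_e\eta)^2$ is at most $4\rho$, so the martingale isometry gives $\mathbb E[\|M\|_2^2\mid\mathcal F_{k-1}]\le4\rho\Gamma$. The sum $W$ has at most $n_{k-1}$ terms, and annihilations on $e$ have conditional expected rate at most $c_e\rho^2$. By Cauchy–Schwarz, $\mathbb E[\|W\|_2^2\mid\mathcal F_{k-1}]\le n_{k-1}\rho^2\Gamma$. These two bounds give (11). ∎

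**Lemma 6.** *From any initial state of the annihilation process,*
$$\mathbb E\,n(t)\le C(Ne^{-\lambda t}+\Delta+1).\tag{13}$$
*The expected time until no negative token remains is at most $\lambda^{-1}\ln(N/\max(\Delta,1))+CN^2$.*

*Proof.* For bounded $N$, (13) is trivial. Since $e^{-\pi^2/100}=0.906\ldots$, we may assume that $\theta=e^{-\lambda\tau}$ lies in $[0.9,0.91]$. Suppose first that $n(0)\le\delta N$, for a small absolute constant $\delta$ chosen below. In this proof, $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

By (10) and the monotonicity of $n_k$,
$$\mathbb En_{k+1}^2\le\mathbb E[n_kn_{k+1}]\le\tfrac9{16}\mathbb En_k^2+\mathbb E(a_k+\Delta)^2+10^{-4}\,\mathbb En_{k-1}^2 .$$
Together with (10) itself, this gives, for $p=1,2$ and $k\ge1$,
$$\|n_{k+1}\|_p\le\tfrac34\|n_k\|_p+\tfrac1{100}\|n_{k-1}\|_p+\|a_k\|_p+\Delta.\tag{14}$$
Iterating (11) gives
$$\|a_k\|_p\le\theta^{k-1}N+\sum_{j=1}^{k-1}\theta^{k-1-j}\|\zeta_j\|_p.\tag{15}$$

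For $\vartheta\in[0.9,1)$, put $v_k=N\vartheta^k+\Delta+1$. Then $v_k\ge1$, and $v_j\le\vartheta^{j-k}v_k$ for $j\le k$. Let
$$X=\sup_k\|n_k\|_p/v_k,\qquad X'=\sup_k\|a_k\|_p/v_k .$$
Both are finite. By (14), $X\le0.85X+2X'+2$, so
$$X\le C(1+X').\tag{16}$$
We apply (15) and (16) twice.

First take $p=2$ and $\vartheta=0.92$. By (11), $\|\zeta_j\|_2\le C(\sqrt X+\sqrt\delta X)v_{j-1}$. Since $\theta/\vartheta\le91/92$, (15) gives $X'\le C(1+\sqrt X+\sqrt\delta X)$. The constants so far do not depend on $\delta$. Fixing $\delta$ small enough, we conclude from (16) that
$$\|n_k\|_2\le C(N\,0.92^k+\Delta+1).$$

Now take $p=1$ and $\vartheta=\theta$, with $X,X',v_k$ redefined accordingly. By (11), the bound just proved, and $0.92^{3/2}<0.89$,
$$\|\zeta_j\|_1\le C\Big(\|n_{j-1}\|_1^{1/2}+\frac{\|n_{j-1}\|_2^{3/2}}{\sqrt N}\Big)\le C\big(\sqrt{Xv_{j-1}}+N\,0.89^j+\Delta+1\big).$$
We have $0.89<0.9\le\theta$ and $\sqrt{v_{j-1}}\le\theta^{(j-1-k)/2}v_k$. So (15) gives $X'\le C(1+\sqrt X)$, and (16) gives $X\le C$. Since $n(t)$ is nonincreasing, (13) follows when $n(0)\le\delta N$.

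For a general initial state, (13) is trivial if $\Delta\ge\delta N/2$. Otherwise apply (9) with $j=\lceil\delta N/4\rceil$. At a deterministic time $t_1=CN^2$ we have $n(t_1)\le\delta N$, except with probability $e^{-N}$. The exceptional event adds at most $Ne^{-N}\le1$ to $\mathbb En(t)$, and the delay costs a factor $e^{\lambda t_1}\le C$. This proves (13).

At time $t_0=\lambda^{-1}\ln(N/\max(\Delta,1))$ we have $\mathbb En(t_0)\le C(\Delta+1)$. By (9) with $j=1$, the expected remaining time is at most
$$\frac1\mu\Big(C+\frac{2\mathbb En(t_0)+1}{\Delta+1}\Big)\le CN^2.\qquad∎$$

### D. An Upper Bound on Binary Consensus

*Proof of Theorem 1.* As in [5] and [9], we divide the process into two stages.

Give the strong opinions the values $\pm1$ and the weak opinions the value 0. This is the annihilation process. By Lemma 6, the strong negative opinions disappear within expected time $\lambda^{-1}\ln(N/\Delta)+CN^2$.

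From then on, $\Delta$ fixed tokens are strong and positive. Any other token that meets one of them stays positive forever. By Lemma 4, the second stage lasts longer than $t$ with probability at most $Ne^{\Delta(C-\mu t)}$. Its expected length is therefore at most $4\ln N/(\lambda\Delta)+CN^2$.

Add the two stages, apply (2), and multiply by $N$. ∎

### E. An Upper Bound on Quantized Consensus

Once the range is at most 2, quantized consensus is an annihilation process. It remains to bound the time needed to reach that range.

For an integer $\ell$, an *$\ell$-crossing* is an activation of an edge with one value greater than $\ell$ and the other less than $\ell$. Let $\Phi_\ell=\sum_u(Q_u-\ell)^+$. When a token of value $a$ meets one of value $b$, its new value is $b+\operatorname{sign}(a-b)$. Three facts follow directly.

- **(F1)** $\Phi_\ell$ decreases by 1 at each $\ell$-crossing and is otherwise unchanged.
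- **(F2)** A token with value above $\ell$, or below $\ell$, stays strictly on that side until it takes part in an $\ell$-crossing.
- **(F3)** Let $M$ be the maximum at the start of a time interval. A token with value $M$ at the end had value $M$ throughout, and it met only tokens whose value was then at least $M-1$.

Following the extreme values along token paths is an idea of [8]. Corollary 2 allows us to do this without losing a logarithm.

**Lemma 7.** *(a) From range at most $K$, the expected time to reach range at most 2 is at most $CKN^2$.*

*(b) Let $0<\epsilon\le1/4$. If $\max_u|Q_u|\le K$ and $\sum_u|Q_u|\le\epsilon^2KN$, this expected time is at most $C(1+K\epsilon\ln(1/\epsilon))N^2$.*

*Proof.* Divide time into rounds of the length given by Corollary 2, for a value of $j$ specified below. Call a round *successful* if every token meets at least $j$ distinct tokens in it. Given the past, each round is successful with probability at least $1/2$.

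Let $M$ and $m$ be the maximum and minimum at the start of a round. Suppose that some token has value $M$ at its end. By (F2) and (F3), each token that it met and that started the round at a value at most $M-2$ has been the lower party in an $(M-1)$-crossing. By (F1), each such crossing removes one copy of $M$.

(a) Take $j=\lfloor3N/4\rfloor$. A round has length at most $CN^2$, and in a successful round every token misses fewer than $N/4$ others. If $M-m\ge3$, then at least half of the values are at most $M-2$, or at least half are at least $m+2$. In the first case a successful round removes either all copies of $M$ or more than $N/4$ of them. The second case is symmetric. Hence any seven successful rounds reduce the range, and (a) follows.

(b) By (F1), $\sum_u|Q_u|=2\Phi_0-\sum_uQ_u$ never increases. While $M\ge\epsilon K+1$, the number of values that are at least $M-1$ therefore lies between 1 and $\lfloor\epsilon N\rfloor$. Take $j=2\lfloor\epsilon N\rfloor$. A token that keeps the value $M$ through a round meets at most $\lfloor\epsilon N\rfloor-1$ tokens that started at $M-1$ or above, and at most $\lfloor\epsilon N\rfloor$ others. So every successful round lowers $M$.

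A round has length at most $CN^2\epsilon\ln(1/\epsilon)$, and at most $K$ successful rounds are needed. The same argument applies to the minimum. The range is then at most $2\epsilon K+2$, and (a) completes the proof. ∎

The constant $1/16$ arises as follows. At most $KN/4$ units must pass from above the mean to below it, and every cut has rate at least $4/N$. However, tokens of value exactly $\ell$ can separate the two sides of level $\ell$. The next lemma shows that they have little effect when they are few.

**Lemma 8.** *Let $0<\alpha<1/2$ and $t=\alpha^6N^2$. Suppose that initially the fraction of values above $\ell$ lies in $[\alpha,1-\alpha]$, and that $z$ values equal $\ell$. Then the number $J$ of $\ell$-crossings during $[0,t]$ satisfies*
$$\mathbb EJ\ge\frac{4t}N\Big(1-514\alpha-\frac{64z}{\alpha^5N}\Big).$$

*Proof.* Let $A_s$ be the set of positions at time $s$ of the tokens that started above $\ell$. Call a token *spoiled* if it started at $\ell$ or has taken part in an $\ell$-crossing. Let $G(s)$ be the maximum over nodes $x$ of the probability that the token at $x$ at time $s$ is spoiled.

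Each token becomes spoiled at a stopping time and continues as a random walk. At most $z+2J$ tokens are spoiled by time $t$. The bound of Lemma 1(b) is uniform in the target node, so
$$\int_0^tG(s)\,ds\le(z+2\mathbb EJ)\int_0^t\frac{4\,ds}{\sqrt s}=8\sqrt t\,(z+2\mathbb EJ).\tag{17}$$

Fix $s$, write $G=G(s)$, and let $\gamma_e$ be the probability that exactly one end of $e$ lies in $A_s$. By (F2), the expected rate of $\ell$-crossings at time $s$ is at least $I=\sum_ec_e(\gamma_e-2G)^+$. We claim that
$$I\ge\frac4N\Big(1-2\alpha-\frac{8G}{\alpha^2}\Big).\tag{18}$$
Put $f_x=\Pr(x\in A_s)$. There are three cases.

1. Suppose $\alpha\le4/N$. Lemma 1(a), applied to $A_s$, gives $\sum_ec_e\gamma_e\ge4/N$. Hence $I\ge4/N-2NG\ge(4/N)(1-8G/\alpha^2)$.
2. Suppose $\alpha>4/N$ and some $f_x$ lies in $[\alpha,1-\alpha]$. By (1), each edge $e=\{x,y\}$ has $\gamma_e\ge f_x(1-f_y)+f_y(1-f_x)\ge\alpha$. These edges have total rate at least 1. Hence $I\ge(\alpha-2G)^+\ge(4/N)(1-2G/\alpha)$.
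3. Suppose every $f_x$ is below $\alpha$ or above $1-\alpha$. Both kinds occur, because the mean of $f$ lies in $[\alpha,1-\alpha]$. Edges between the two kinds have $\gamma_e\ge1-2\alpha$. By Lemma 1(a), $I\ge(4/N)(1-2\alpha-2G)$.

This proves (18). Integrating it and using (17),
$$\mathbb EJ\ge\frac{4t}N\Big(1-2\alpha-\frac{64(z+2\mathbb EJ)}{\alpha^5N}\Big).$$
If $\mathbb EJ\le4t/N=4\alpha^6N$, this gives the lemma. Otherwise there is nothing to prove. ∎

*Proof of Theorem 2.* We first show that the range becomes at most 2 within expected time
$$N^2\big(K/16+CK^{14/15}\big).\tag{19}$$
For bounded $K$ this is Lemma 7(a). So put $\alpha=K^{-1/7}$ and assume $578\alpha\le1/2$. Subtract an integer from all values so that $\bar Q\in[0,1)$. Then $|Q_u|\le K$ at all times.

Let $\Lambda=\lceil\alpha^{-6}\rceil\le2\alpha K$, and use the Lyapunov function
$$\Psi=\frac1\Lambda\sum_{\ell=1}^\Lambda\Phi_\ell .$$
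The standard deviation of the values is at most $K/2$, so
$$0\le\Psi\le\tfrac12\sum_u|Q_u-\bar Q|\le KN/4 .$$

We have the two estimates
$$\sum_u|Q_u|\le2\Lambda N+2K\,|\{u:Q_u>\Lambda\}|,\qquad\sum_u|Q_u|\le N+2K\,|\{u:Q_u<0\}| .$$
Thus, as long as $\sum_u|Q_u|>6\alpha KN$, more than $\alpha N$ values exceed $\Lambda$ and more than $\alpha N$ are negative. Lemma 8 then applies to every level $1\le\ell\le\Lambda$. The average of $z$ over these levels is at most $N/\Lambda\le\alpha^6N$. By (F1), a period of length $t=\alpha^6N^2$ started from such a state lowers $\Psi$ in expectation by at least $(4t/N)(1-578\alpha)$.

By optional stopping, the expected time until $\sum_u|Q_u|\le6\alpha KN$ is at most
$$\frac{KN^2}{16(1-578\alpha)}\le\frac{KN^2}{16}+CK^{6/7}N^2 .$$
Lemma 7(b) with $\epsilon=\sqrt{6\alpha}$ bounds the remaining expected time by $CN^2K^{13/14}\ln K\le CN^2K^{14/15}$. This proves (19).

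When the range is at most 2, subtract an integer and change signs if necessary, so that the values lie in $\{-1,0,1\}$ and have nonnegative sum. The algorithm is now the annihilation process, and it has converged once no negative token remains. By Lemma 6 and (2), this takes expected time at most $N^2\ln N/\pi^2+CN^2$. Add (19) and multiply by $N$. ∎

## IV. Lower Bounds on Special Graphs

This section proves Theorem 3.

### A. Line Graph

We use Wilson's eigenfunction method [18]. Label the nodes $1,\dots,N$ in order, and let $0\le\Delta\le N$ with $N-\Delta$ even. Start the annihilation process with $+1$ on the first $k=(N+\Delta)/2$ nodes and $-1$ on the rest. Let $T_0$ be the time at which the last negative token disappears. We show that
$$\mathbb ET_0\ge\frac{N^2}{\pi^2}\ln\frac N{\Delta+1}-CN^2.\tag{20}$$
We may assume $N\ge4$ and $\Delta\le N/2$.

The two end edges have rate $3/2$, and all other edges have rate 1. The vector $\phi(x)=\cos(\pi(x-\frac12)/N)$ is decreasing. It is an eigenvector of the line with unit rates, with eigenvalue
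$$\nu=2-2\cos(\pi/N)\in[4/N^2,\ \pi^2/N^2].$$
We have $|\nabla_e\phi|\le\pi/N$ on every edge, and $|\nabla_e\phi|\le\pi^2/N^2$ on the end edges.

Let $X_t=\langle\phi,\eta_t\rangle+5$. Positive tokens always lie to the left of negative ones. Hence an annihilation leaves $\langle\phi,\eta\rangle$ larger than a swap would. The extra rate on the end edges changes the drift by at most $2\pi^2/N^2\le5\nu$. So the drift of $X_t$ is at least $-\nu X_t$, and
$$e^{\nu t}X_t\ge X_0+M_t$$
for a martingale $M_t$ with $M_0=0$. The process $X$ jumps at rate at most $3n(t)$, and by at most $\pi/N$. Therefore
$$\mathbb EM_t^2\le\frac C{N^2}\int_0^te^{2\nu s}\,\mathbb En(s)\,ds .$$

Let $y\ge3$, and suppose that $t=\nu^{-1}(\ln\frac N{\Delta+1}-y)$ is nonnegative. For $s\le t$ we have $(\nu-\lambda)s\le400N^{-1/5}\ln N\le C$. So (13) gives $\mathbb En(s)\le C(Ne^{-\nu s}+\Delta+1)$, and
$$\mathbb EM_t^2\le C\big(Ne^{\nu t}+(\Delta+1)e^{2\nu t}\big)\le CN^2e^{-y}.$$

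Initially, $X_0\ge\sin(\pi k/N)/\sin(\pi/(2N))\ge0.45N$. If $T_0\le t$, then $X_t\le\Delta+5$, so $e^{\nu t}X_t\le5Ne^{-y}\le0.25N$. This forces $M_t\le-0.2N$. By Chebyshev's inequality, $\Pr(T_0\le t)\le Ce^{-y}$. Integrating over $y$ gives
$$\mathbb ET_0\ge\nu^{-1}\Big(\ln\frac N{\Delta+1}-C\Big),$$
which implies (20).

For Theorem 3(a), read the initial values as strong opinions. Voting cannot converge before $T_0$. For Theorem 3(b), choose $\Delta\in\{0,1\}$ with the parity of $N$. The mean lies in $[0,1)$, so quantized consensus cannot converge before $T_0$. In both cases, multiply (20) by $N$. ∎

### B. Double Star Networks

The double star consists of two stars, with $a=\lfloor N/2\rfloor$ and $b=\lceil N/2\rceil$ nodes, whose hubs are joined by an edge. The hubs have degrees $a$ and $b$, so this edge has rate $N/(ab)$.

Give the first star the value $K$ and the second the value 0. At convergence every value exceeds $aK/N-1$. Hence the joining edge must be activated at least $abK/N-b$ times. Since $(N^2-1)/4\le ab\le N^2/4$,
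$$\mathbb ET\ge N\cdot\frac{ab}N\Big(\frac{abK}N-b\Big)\ge\frac{K(N^3-2N)}{16}-\frac{N^3}4 .$$
This proves Theorem 3(c). ∎

In particular, a bound of order $N^3\log N$ over all networks can hold only when $K=O(\log N)$.

## V. Conclusions

For a fixed initial range $K\ge2$, the worst-case expected convergence time of quantized consensus over connected networks is $N^3\ln N/\pi^2+O(N^3)$ clock ticks, and the line graph attains it. When $K/\ln N\to\infty$, the worst case is $(1+o(1))KN^3/16$, and the double star attains it. For binary voting in which all nodes vote and $\Delta\ge\ln N$, the worst case is $(N^3/\pi^2)\ln(N/\Delta)+O(N^3)$.

Two leading constants remain undetermined. When $K$ is proportional to $\ln N$, our upper and lower bounds differ by a factor of at most $2+o(1)$. For binary voting with a fixed margin $\Delta$, they differ by a factor of $1+4/\Delta+o(1)$.
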